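# The Price of Locality in Assume-Guarantee Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Assume-guarantee reinforcement learning builds controllers from local information and bounds from below the probability that all $n$ components of a network meet their specifications. We ask how far such controllers must fall short of a centralized one. If each component can show at most $q$ behaviors to its neighbors, contracts lose at most a factor $q^n$. On planar networks of bounded degree, a constant communication radius reduces the loss to $e^{\varepsilon n}$ for any $\varepsilon>0$.

We prove that on almost every regular network no local method achieves such a reduction. With two predecessors per component, there is a task on which every local controller loses $e^{cn}$, where $c>0$ does not depend on the radius. With many predecessors, the loss is $q^{(1-o(1))n}$, so local controllers have essentially the success exponent of blind guessing. The bounds allow memory, shared randomness, full knowledge of the model, and a linear number of bits from a central coordinator. They also remove the Exponential-Time Hypothesis from a lower bound of Balliu et al. on distributed computing with advice.

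## 1 Introduction

A centralized controller for a large network must collect the state of every component before it acts. Compositional methods avoid this by letting each component act on what it sees nearby. Kazemi et al. (2024) give such a method for reinforcement learning (RL). Each component learns against a contract, and the product of the local values bounds the probability that all specifications hold. That work does not compare the bound with the centralized optimum. *Can richer contracts and a larger communication radius close the gap, or is it forced by locality itself?*

The probability that $n$ specifications hold together is naturally measured by its exponent. On a grid, the exponent can be recovered. One cuts the grid into large blocks and writes a contract that predicts the behavior of their boundaries. Only the boundaries must be guessed, so the loss per component vanishes as the blocks grow.

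Now consider the puzzle Lights Out. Every component has a light, initially random, and a switch that toggles this light and those of its successors. All lights must be turned off in one move. A centralized controller solves a linear system. A local controller faces a circular problem, because the right choice for each switch depends on the choices of other switches.

It is tempting to argue that a random network looks like a tree, and that no finite part of a tree determines the solution. This argument is insufficient. Conditioning on an event of probability $e^{-\varepsilon n}$ can place a hint in every large neighborhood. Indeed, Section 4 gives networks with the same tree-like neighborhoods on which local controllers succeed with probability $e^{-\varepsilon n}$.

We instead reveal to the components, slowly, the information that their controllers use. Their beliefs about the solution pass from uncertainty to certainty. An entropy inequality bounds the success probability at every intermediate stage, and on a random network some stage is costly. The radius changes the number of stages but not this cost.

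The closest earlier lower bound is due to Balliu et al. (2025), and it assumes the Exponential-Time Hypothesis. The unconditional bounds for local algorithms that we know give exponents that decay with the radius.

**Contributions.**

1. We prove an exponential gap between local and centralized control, with an exponent independent of the radius, on almost every network with $d\ge2$ predecessors per component (Theorem 2).
2. For large $d$, we show that the gap nearly matches the worst-case loss of elementary contracts, for almost every task of a natural form. For Lights Out, the best local advantage over guessing is $\exp(\Theta(n\log^2 d/d))$ (Theorems 1 and 3).
3. We derive these results from a converse assume-guarantee rule, which bounds success from above by a product of local quantities (Theorem 4).
4. We obtain unconditional lower bounds on coordination and advice (Corollaries 1 and 2).

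The longer proofs are in the appendices.

## 2 Problem Statement

Logarithms are natural, $H$ is Shannon entropy, and $h_2$ is binary entropy. We write $[q]=\{0,\dots,q-1\}$. The set of components is $V$, with $|V|=n$, and $\mathbb E_v$ is the average over $v\in V$. The cross-entropy of two distributions is $\mathrm{CE}(\nu,p)=-\sum_a\nu(a)\log p(a)$. It is at least $H(\nu)$, with equality only if $p=\nu$.

### 2.1 Networks of Markov Decision Processes

**Definition 1 (MDP network).** Each component $v$ has finite sets of states and actions, a labeling of its states, and a list of predecessors. The initial states are independent. At each step the components move independently, each according to its own state, its own action, and the labels of its predecessors.

Fix a horizon $\tau$. The specification $\phi_v$ requires the state of $v$ at time $\tau$ to be accepting. A specification given by a finite automaton takes this form once the automaton is included in the state. The global specification is $\phi=\bigwedge_v\phi_v$.

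The *word* of a component is its sequence of labels at times $0,\dots,\tau-1$. The network has *interface size* at most $q$ if each component can emit at most $q$ words.

### 2.2 Matching Networks

A *wiring* is a tuple of permutations $\sigma_1,\dots,\sigma_d$ of $V$. The predecessors of $v$ are $\sigma_1v,\dots,\sigma_dv$. In a *random wiring*, the permutations are independent and uniform. Put $\sigma_0=\mathrm{id}$, and for any map $L$ on $V$ write
$$L^+(v)=(L(\sigma_0v),\dots,L(\sigma_dv)).$$

**Definition 2 (Matching network).** Fix a wiring and a *rule* $g:[q]^{d+1}\to[q]$. Component $v$ starts with a uniform input $b_v\in[q]$ and a blank label, and chooses an action $x_v\in[q]$. At time 1 its state is $(b_v,x_v)$ and its label is $x_v$. At time 2 it accepts if and only if $g(x^+(v))=b_v$.

The components are identical and the interface size is $q$. Writing $(Tx)_v=g(x^+(v))$, the global specification is $Tx=b$. *Lights Out* is the case where $q$ is prime and $g$ is addition modulo $q$.

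### 2.3 Problem Definition

Distances are measured in the undirected dependency graph. We compare two classes of policies.

- **Centralized policies.** In $\Pi_f$, actions may depend on the entire history.
- **Policies of radius $r$.** In $\Pi_r$, the action of $v$ may depend on shared randomness and on the state histories of the components within distance $r$.

Policies may differ between components and may be designed with knowledge of the whole network. The policies of Kazemi et al. with no communication lie in $\Pi_0$, and those with limited communication lie in $\Pi_1$. Let $P_f$ and $P_r$ be the optimal probabilities of $\phi$ over $\Pi_f$ and $\Pi_r$. In a matching network, every constant policy succeeds with probability $q^{-n}$.

**Problem 1.** Fix a component model, a degree bound and $\varepsilon>0$. Is there a radius $r$ such that $P_r\ge e^{-\varepsilon n}P_f$ on every network?

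## 3 Limits of Assume-Guarantee RL

We first record what elementary contracts achieve. Partition $V$ into coalitions, and let $\partial$ be the set of components that have a successor in another coalition. A *contract* $w$ assigns to each $v\in\partial$ a word that it can emit.

Coalition $C$ assumes that its outside predecessors follow $w$, which makes it an ordinary MDP. Its guarantee is that its members satisfy their specifications and that those in $\partial$ follow $w$. Let $\mathrm{val}_C(w)$ be the optimal probability of this guarantee.

**Theorem 1.** *If the interface size is at most $q$ and every coalition has diameter at most $r$, then*
$$P_r\ \ge\ \max_w\prod_C\mathrm{val}_C(w)\ \ge\ q^{-|\partial|}P_f .$$

*Proof.* Let $E_w$ be the event that $\phi$ holds and $w$ is followed. Give each $v\in\partial$ a bit recording whether its labels so far, including the current one, agree with $w$.

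We show by backward induction that the optimal centralized value of $E_w$ is the product of the optimal coalition values. This is clear at time $\tau$. If some bit is off, both sides vanish. Otherwise every coalition receives the labels it assumed. The expected next value is then a product of nonnegative factors, each depending on the action of one coalition, so the locally optimal actions maximize it.

These actions form a policy in $\Pi_r$. Since the initial states are independent, it achieves $\prod_C\mathrm{val}_C(w)=\max_{\Pi_f}\mathbb P(E_w)$. Finally, $\phi$ is the union of at most $q^{|\partial|}$ events $E_w$. ∎

Our main results give a negative answer to Problem 1. Appendix A defines a property of wirings called *genericity*. For large $n$, a random wiring is generic with probability at least $1-n^{-2}$. Put
$$r_n=\left\lfloor\frac{\log\log\log n}{2\log(2d+1)}\right\rfloor ,$$
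which eventually exceeds every constant.

**Theorem 2.** *For every $d\ge2$ and every prime $q$ there is $c>0$ such that, for all large $n$, Lights Out on every generic wiring satisfies*
$$P_f\ge e^{-n^{2/3}}\qquad\text{and}\qquad P_r\le e^{-cn}\quad\text{for all }r\le r_n .$$

The condition $d\ge2$ is necessary. A wiring with $d=1$ is a union of cycles, on which Theorem 1 makes the loss per component arbitrarily small.

**Theorem 3.** *For every $q\ge2$ there are $C$ and $d_0$ with the following properties. Fix $d\ge d_0$ and put $\eta=(\log d)^2/d$.*

*(a) For all but a fraction $e^{-d}$ of the rules $g$, for all large $n$ and every generic wiring,*
$$P_f\ge e^{-C\eta n}\qquad\text{and}\qquad P_r\le q^{-n}e^{C\eta n}\quad\text{for all }r\le r_n .$$
*If $q$ is prime, these rules include Lights Out.*

*(b) For Lights Out on a random wiring, $P_1\ge q^{-n}e^{\eta n/10}$ with probability tending to one.*

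### 3.1 Assume-Guarantee Interpretation

Think of a distribution $p_v$ on $[q]$ as an assumption about the action of $v$. Given such assumptions, the best local guarantee at $v$ is
$$\gamma_v=\max_{s\in[q]}\mathbb P\big(g(\xi_0,\dots,\xi_d)=s\big),\qquad \xi_i\sim p_{\sigma_iv}\text{ independent}.$$
The next theorem shows that a successful local policy yields good assumptions at every level of uncertainty. We write $\nu^i$ for the $i$-th marginal of $\nu$.

**Theorem 4 (Converse rule).** *Fix $d$ and $q$. There is a sequence $\varepsilon_n\to0$ such that the following holds for all large $n$, every rule, every generic wiring and every $r\le r_n$. Put $\lambda=\log q+\frac1n\log P_r$.*

*For every $h\in[0,\lambda]$ there are a set $R\subseteq V$, distributions $p_v$ on $[q]$, and distributions $\nu_v$ on $[q]^{d+1}$ such that, with $\bar h=\mathbb E_vH(p_v)$:*

1. *$|\bar h-h|\le\varepsilon_n$;*
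2. *$g$ is constant on the support of $\nu_v$ for every $v\in R$;*
3. *$\mathbb E_v\,\mathrm{CE}(\nu_v^i,p_{\sigma_iv})=\bar h$ for $i=0,\dots,d$;*
4. *$\lambda\le\frac{|R|}{n}\log q+\mathbb E_vH(\nu_v)-d\bar h+\varepsilon_n$.*

*Consequently,*
$$P_r\ \le\ e^{\varepsilon_nn}\prod_{v\in V}e^{H(p_v)}\gamma_v .\tag{1}$$

*Proof.* Items 1–4 are proved in Appendix B. We deduce (1). Let $\nu$ be supported on a set $E$, and let $p=p_0\otimes\dots\otimes p_d$ be positive on the support of $\nu$. Nonnegativity of the relative entropy of $\nu$ with respect to $p(\cdot\mid E)$ gives
$$H(\nu)\le\sum_{i=0}^d\mathrm{CE}(\nu^i,p_i)+\log p(E).\tag{2}$$
Apply this to $\nu_v$, taking $E$ to be a level set of $g$ if $v\in R$ and the whole space otherwise. Items 3 and 4 yield
$$\lambda\le\bar h+\mathbb E_v\big[\mathbf 1_{v\in R}\log(q\gamma_v)\big]+\varepsilon_n .$$
Since $q\gamma_v\ge1$, we may drop the indicator, which gives (1). ∎

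### 3.2 The Case of a Central Coordinator

Suppose that a coordinator sees all inputs and broadcasts $B$ bits, after which the components act with radius $r$. Suppose also that some failures are tolerated.

**Corollary 1.** *In Lights Out, for $\delta\le1/2$, the probability that at most $\delta n$ specifications fail is at most*
$$2^B\,e^{n(h_2(\delta)+\delta\log q)}\,P_r .$$

*Proof.* Fix all randomness other than $b$. Each message determines a radius-$r$ map $f$ from inputs to actions. For any vector $z$, the event $Tf(b)=b+z$ has probability at most $P_r$, because $b'=b+z$ is uniform and $b'\mapsto f(b'-z)$ has radius $r$. Sum over the messages and over all $z$ with at most $\delta n$ nonzero entries. ∎

On a generic wiring, Theorem 2 shows that $T$ has rank $n-o(n)$. Waive the specifications outside a maximal independent set of rows. A centralized controller then succeeds with probability exactly one, while the local bounds change only by a factor $e^{o(n)}$. For large $d$, a constant success probability requires $(1-O(\eta))\,n\log_2q$ broadcast bits, nearly the cost of dictating every action.

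A *locally checkable labeling problem* has finite input and output alphabets and a validity condition of constant radius. In the advice model, an oracle that sees the whole instance gives each node $\beta$ bits before a distributed algorithm runs.

**Corollary 2.** *For every $\beta$ there is a locally checkable labeling problem on graphs of bounded degree that no constant-round algorithm solves on all solvable instances with $\beta$ bits of advice per node. This holds even if every node sees all the advice.*

*Proof.* Take Lights Out, with the wiring given by edge labels. Choose a prime $q\ge2^{\beta+2}$, and choose $d\ge d_0$ with $C\eta\le\log2$. A random wiring is a simple graph with probability bounded away from zero, so simple generic wirings exist for large $n$. Fix one, together with node identifiers.

An algorithm that solves every solvable instance succeeds on a uniform input with probability $P_f\ge e^{-n^{2/3}}$. Corollary 1 and Theorem 3 bound this probability by $2^{\beta n}(2/q)^n\le2^{-n}$, a contradiction. ∎

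### 3.3 Putting It All Together

Define the *price of locality* of a dependency graph at radius $r$ as the supremum of $\frac1n\log(P_f/P_r)$ over component models with interface size at most $q$ and $P_f>0$.

Theorem 1 with singleton coalitions shows that the price is at most $\log q$, even at radius zero. The price tends to zero as $r\to\infty$ on bounded-degree families that can be cut into bounded pieces by deleting an arbitrarily small fraction of the edges. These are the hyperfinite families, and they include planar graphs (Lipton and Tarjan 1980).

On generic wirings with $d\ge2$, the price stays above a positive constant at every fixed radius. For large $d$ it is at least $\log q-O(\log^2d/d)$. In the worst case over component models, no local method then improves the leading term achieved by contracts with no communication. This applies to every learning algorithm whose output is a local policy.

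## 4 Case Studies

The examples below are analytical. The first two use the topologies studied by Kazemi et al.

### 4.1 Traffic Grid

Cut a square grid into $\ell\times\ell$ blocks, where $\ell$ divides the side length. Then $|\partial|\le4n/\ell$, and Theorem 1 gives $P_{2\ell}\ge q^{-4n/\ell}P_f$ for all dynamics and specifications of interface size at most $q$.

### 4.2 Ring with Shortcuts

On a ring, arcs of length $\ell$ give $P_\ell\ge q^{-2\lceil n/\ell\rceil}P_f$. Now give every component one additional random predecessor, so that $\sigma_1$ is the cyclic shift and $\sigma_2$ is uniform.

A uniform permutation is an $n$-cycle with probability $1/n$, and genericity is invariant under renaming components. This wiring is therefore generic with probability at least $1-1/n$, and Theorem 2 applies. One shortcut per component changes the answer to Problem 1.

### 4.3 Layered Network

Split $V$ into equal layers $0,\dots,\ell-1$. Let each $\sigma_i$ with $i\ge1$ map layer $j$ to layer $j-1\pmod\ell$ by an independent uniform bijection. For any fixed radius, all but $o(n)$ neighborhoods are, with high probability, the same labeled tree as in a random wiring.

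Yet Lights Out is cheap here. Layer 0 plays zero, and the later layers successively play $x_v=b_v-\sum_{i\ge1}x_{\sigma_iv}$. Only the specifications of layer 0 can fail, and the inputs of that layer were never used. Hence $P_\ell\ge q^{-n/\ell}$. Theorem 2 therefore cannot be proved from the shapes of neighborhoods alone.

## 5 Related Work

Probabilistic assume-guarantee rules (Kwiatkowska et al. 2010; Kazemi et al. 2024) give sound lower bounds. Theorem 1 is an elementary combination of this idea with graph separators. For additive rewards, Qu, Wierman and Li (2022) learn localized policies. Zhang et al. (2023) ask how much information near-optimal agents need, and answer under weak interaction and entropy regularization. Jackson and Lacker (2023) bound the loss from decentralization for convex costs. Hutchcroft, Rospuskova and Tamuz (2026) characterize efficient symmetric local coordination by hyperfiniteness. These last four works concern average payoffs.

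Gamarnik and Sudan (2017) and Chen et al. (2019) prove that local algorithms are suboptimal on random graphs. We share their strategy of interpolating to an impossible intermediate state. Their gaps can be turned into exponential bounds by concentration, but the resulting rate decays with the radius. Corollaries 1 and 2 need a rate that does not. Balliu et al. (2025) show that one bit of advice per node suffices on graphs of subexponential growth, and that no constant suffices in general under the Exponential-Time Hypothesis.

The map $T$ has the form of Goldreich's (2000) candidate one-way function. Exponential bounds for inverting such maps are known for restricted backtracking algorithms (Alekhnovich, Hirsch and Itsykson 2005; Cook et al. 2009). The coordinator model is Valiant's (1977) common-bits model with the direct wires fixed by the network. Because the wires are fixed, we claim no circuit lower bound.

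The functional $F$ below is a form of the one defining Bowen's $f$-invariant. Lemmas 1 and 2 are finite versions of his splitting and counting arguments (Bowen 2010a,b); see also Backhausz and Szegedy (2018). Tracking a sequence of elementary moves is inspired by folding arguments in free groups (Stallings 1983; Arzhantseva and Olshanskii 1996; Puder 2014). Barriers between undecoded and decoded states, and their removal by layering, are familiar in coding theory (Méasson, Montanari and Urbanke 2008; Kudekar, Richardson and Urbanke 2011). We recall a similar contrast between random and layered structures in a 2026 OpenAI preprint on the fixed price problem; we have not verified that reference and rely on no result from it. To our knowledge, the new step is Theorem 4, which makes such a barrier bind arbitrary local policies at exponentially small success probabilities.

## 6 Conclusion

Contracts recover the centralized success exponent on networks with small separators. On almost all regular networks with at least two predecessors per component, no method of constant radius does. At large degree, the unavoidable loss is essentially the cost of guessing the whole interface.

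Three questions remain open. Our proof reaches radius $\Theta(\log\log\log n)$, while the diameter is $\Theta(\log n)$. It gives no explicit generic wiring. It also does not classify the families that are neither hyperfinite nor generic.

## Appendix A. Entropy and Generic Wirings

A *labeling* is a map from $V$ to a finite set. We regard it as a random variable by evaluating it at a uniform $v\in V$. Entropies of labelings refer only to this choice of $v$, with the wiring and the labelings fixed. Composing labelings with a common permutation preserves their joint law.

Define
$$F(L)=H(L^+)-dH(L).$$
For a pair of labelings $(L,D)$, the chain rule gives
$$F(L,D)-F(L)=H(D^+\mid L^+)-dH(D\mid L).\tag{3}$$

**Lemma 1.**
*(a) We always have $F(L,D)\le F(L)+H(D\mid L)$.*
*(b) If $D$ is a function of $L^+$, or of $(L,L\circ\sigma_i^{-1})$ for some $i$, then $F(L,D)\le F(L)$.*

*Proof.* We have $H(D^+\mid L^+)\le\sum_{j=0}^dH(D\circ\sigma_j\mid L^+)$. Each term is at most $H(D\circ\sigma_j\mid L\circ\sigma_j)=H(D\mid L)$, which proves (a). In the first case of (b), the term $j=0$ vanishes. In the second, $D\circ\sigma_i$ is a function of $(L\circ\sigma_i,L)$, so the term $j=i$ vanishes. ∎

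**Definition 3.** Let $N=\lfloor n^{1/(2d+2)}\rfloor$. A wiring is *generic* if every nonempty family $\mathcal L$ of labelings $V\to[N]$ satisfies
$$\max_{L\in\mathcal L}F(L)\ \ge\ \frac{\log|\mathcal L|}{n}-n^{-1/3}.\tag{4}$$
In particular, $F(L)\ge-n^{-1/3}$ for every labeling with at most $N$ values.

**Lemma 2.** *For fixed $d$ and large $n$, a random wiring is generic with probability at least $1-n^{-2}$.*

*Proof.* Call the law of $L^+$ the *type* of $L$. There are at most $(n+1)^{N^{d+1}}\le(n+1)^{\sqrt n}$ types. Fix a type $\pi$. All its marginals equal one distribution $\mu$, and we put $F(\pi)=H(\pi)-dH(\mu)$.

At most $e^{nH(\pi)}$ arrays $(W_0,\dots,W_d):V\to[N]^{d+1}$ have law $\pi$. For each such array and each $i\ge1$, the standard multinomial estimate gives
$$\mathbb P(W_0\circ\sigma_i=W_i)=\frac{\prod_a(n\mu(a))!}{n!}\le(n+1)^Ne^{-nH(\mu)}.$$
These $d$ events are independent. The expected number of labelings of type $\pi$ is therefore at most $(n+1)^{dN}e^{nF(\pi)}$.

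By Markov's inequality and a union bound, with probability at least $1-n^{-2}$ no type exceeds this bound by more than a factor $(n+1)^{\sqrt n+2}$. Summing over types, every family then satisfies
$$|\mathcal L|\le(n+1)^{2\sqrt n+dN+2}\exp\Big(n\max_{L\in\mathcal L}F(L)\Big).$$
The first factor is at most $e^{n^{2/3}}$ for large $n$. ∎

## Appendix B. Proof of Theorem 4

All $o(1)$ terms here depend only on $n$, $d$ and $q$.

**Step 1: successful actions.** Shared randomness can be fixed, so $P_r$ is attained by a deterministic map $f$ from inputs to actions. Let
$$\mathcal X=\{x:\ x=f(Tx)\}.$$
The map $T$ is a bijection from $\mathcal X$ to the set of inputs on which $f$ succeeds. Thus $|\mathcal X|=q^nP_r=e^{\lambda n}$.

Let $\omega_1,\dots,\omega_m$ be the words of length at most $r$ in the letters $\sigma_1^{\pm1},\dots,\sigma_d^{\pm1}$, in order of nondecreasing length. We regard them as permutations of $V$, with $\omega_1=\mathrm{id}$. Then
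$$m\le(2d+1)^r\le\sqrt{\log\log n}.$$
The action of $v$ has the form $f_v(b(\omega_1v),\dots,b(\omega_mv))$ for a table $f_v:[q]^m\to[q]$.

Put $K=\lceil\sqrt{\log n}\rceil$. Split $V$ into $K$ blocks of size at most $\lceil n/K\rceil$, and let $\chi(v)$ be the block of $v$. Define the labelings
$$Z_0(v)=(\chi(v),f_v),\qquad U_x=\big(x,\ (Tx)\circ\omega_1,\dots,(Tx)\circ\omega_m\big).$$

**Step 2: amortizing the policy.** The labeling $Z_0$ may have large entropy, so we spread its cost over $K$ solutions. Consider the $|\mathcal X|^K$ distinct labelings $(Z_0,U_{x^1},\dots,U_{x^K})$ with $x^1,\dots,x^K\in\mathcal X$. The logarithm of the size of their alphabet is at most
$$\log K+q^m\log q+K(m+1)\log q=o(\log n).$$
So (4) applies, and one of them has $F\ge K\lambda-n^{-1/3}$.

For this labeling write $Z_j=(Z_0,U_{x^1},\dots,U_{x^j})$. Lemma 1(a) gives
$$F(Z_0)\le H(Z_0)\le\log K+q^m\log q=o(K).$$
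By telescoping, some $j$ has $F(Z_j)-F(Z_{j-1})\ge\lambda-o(1)$. Fix $Z=Z_{j-1}$, $x=x^j$ and $b=Tx$. Then
$$F(Z,U_x)-F(Z)\ge\lambda-o(1).\tag{5}$$

**Step 3: revealing the inputs.** Start with $Y_0=Z$. For $k=1,\dots,m$, and within each $k$ for every block in turn, append the labeling
$$D(v)=\begin{cases}b(\omega_kv)&\text{if $v$ is in the current block},\\ \bot&\text{otherwise}.\end{cases}$$
This produces $Y_0,Y_1,\dots,Y_{mK}$. Every $Y_t$ contains $\chi$, so each step satisfies
$$H(D\mid Y_t)\le\frac{|\text{current block}|}{n}\log q=o(1).\tag{6}$$
Let $R_t$ be the union of the blocks treated with $k=1$ by stage $t$.

If $k>1$, then $\omega_k=\omega_{k'}\circ s$ for some $k'<k$ and some letter $s$. The value $b(\omega_kv)$ is thus already recorded at $sv$. Hence $D$ is a function of $(Y_t,Y_t\circ s)$, and by Lemma 1(b) the step does not increase $F(Y_t)$. Applying Lemma 1(a) and (6) to the steps with $k=1$, we obtain
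$$F(Y_t)\le F(Z)+\frac{|R_t|}{n}\log q.\tag{7}$$

No step increases $F(Y_t,x)$. For $k>1$ the reason is the same. For $k=1$, the labeling $D$ is a function of $\chi$ and $x^+$, because $b=Tx$. The final pair $(Y_{mK},x)$ carries the same information as $(Z,U_x)$. So (5) gives, for every $t$,
$$F(Y_t,x)\ge F(Z)+\lambda-o(1).\tag{8}$$
Subtracting (7) from (8) and using (3) yields
$$\lambda\le\frac{|R_t|}{n}\log q+H(x^+\mid Y_t^+)-dH(x\mid Y_t)+o(1).\tag{9}$$

**Step 4: stopping.** By (8) at $t=0$ and Lemma 1(a), we have $H(x\mid Y_0)\ge\lambda-o(1)$. At the end, $Y_{mK}(v)$ contains $f_v$ and all its arguments. Since $x=f(b)$, this gives $H(x\mid Y_{mK})=0$. By (6), each step lowers $H(x\mid Y_t)$ by at most $o(1)$. Some stage therefore has $|H(x\mid Y_t)-h|=o(1)$. Put $Y=Y_t$ and $R=R_t$.

Let $p_v$ be the conditional law of $x$ given $Y=Y(v)$. Let $\nu_v$ be the conditional law of $x^+$ given $Y^+=Y^+(v)$. Then $\bar h=H(x\mid Y)$ and $\mathbb E_vH(\nu_v)=H(x^+\mid Y^+)$. This gives item 1, and (9) gives item 4.

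The value $Y(v)$ determines whether $v\in R$, and in that case it determines $b_v=g(x^+(v))$. This proves item 2. Finally, $p_{\sigma_iv}$ is determined by $Y^+(v)$, so
$$\mathbb E_v\,\mathrm{CE}(\nu_v^i,p_{\sigma_iv})=-\mathbb E_v\log p_{\sigma_iv}(x_{\sigma_iv})=H(x\mid Y).$$
This is item 3. ∎

## Appendix C. Proof of Theorem 2

**The centralized bound.** If $Tx=0$, then $x^+$ is determined by any $d$ of its coordinates, so $F(x)\le0$. Applying (4) to $\ker T$ gives $|\ker T|\le e^{n^{2/3}}$. Since $T$ is linear, $P_f=|\operatorname{im}T|/q^n=1/|\ker T|$.

**A local cost.** Consider tuples $(\theta,\nu,p_0,\dots,p_d)$, where $\theta\in\{0,1\}$, $\nu$ is a distribution on $[q]^{d+1}$, and each $p_i$ is a distribution on $[q]$. If $\theta=0$, we require the coordinate sum to be constant on the support of $\nu$. These tuples form a compact set, on which
$$\Psi=\theta\log q+\frac d{d+1}\sum_{i=0}^d\mathrm{CE}(\nu^i,p_i)-H(\nu)$$
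is lower semicontinuous. We claim that $\Psi\ge0$, and that $\Psi=0$ forces the $p_i$ to be all uniform or all point masses.

If $\theta=1$, then $\Psi\ge\log q-\frac1{d+1}\sum_iH(\nu^i)\ge0$. Equality forces every $p_i=\nu^i$ to be uniform.

If $\theta=0$, let $\xi\sim\nu$. Any $d$ coordinates determine $\xi$, so $H(\nu)\le\sum_{j\ne i}H(\nu^j)$ for every $i$. Averaging over $i$ gives $\Psi\ge0$. If equality holds, then $p_i=\nu^i$, any $d$ coordinates are independent, and all marginal entropies agree. Since $d\ge2$,
$$H(\xi_0)\ge H(\xi_0\mid\xi_3,\dots,\xi_d)=H(\xi_1+\xi_2)\ge H(\xi_1+\xi_2\mid\xi_2)=H(\xi_1)=H(\xi_0).$$
Thus $\xi_1+\xi_2$ is independent of $\xi_2$. Either $\xi_2$ is constant, or the law of $\xi_1$ is invariant under a nonzero shift and so is uniform, as $q$ is prime. The common entropy is therefore $0$ or $\log q$, which proves the claim.

Call a distribution *low* if its entropy is below $\frac14\log q$, and *high* if it is above $\frac34\log q$. Call a tuple *mixed* if its $p_i$ are neither all low nor all high. The mixed tuples form a compact set. Hence $\Psi\ge\psi$ on them, for some $\psi=\psi(d,q)>0$.

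**Many components pay this cost.** If $\lambda<\frac12\log q$, then $P_r\le q^{-n/2}$ and we are done. Otherwise apply Theorem 4 with $h=\frac12\log q$. Assign to $v$ the tuple $(\mathbf 1_{v\notin R},\nu_v,p_{\sigma_0v},\dots,p_{\sigma_dv})$, and let $\beta$ be the fraction of components whose tuple is mixed. Items 3 and 4 give
$$-\frac1n\log P_r\ \ge\ \mathbb E_v\Psi_v-o(1)\ \ge\ \psi\beta-o(1).$$

It remains to bound $\beta$ from below. Suppose $\beta\le1/10$. Since $\bar h=\frac12\log q+o(1)$, the fractions of components with low $p_v$ and with high $p_v$ are each at most $2/3+o(1)$. The fraction with neither is at most $\beta$. The low fraction therefore lies in $[1/5,4/5]$.

Let $L$ be the indicator of the low components. All coordinates of $L^+(v)$ agree unless the tuple at $v$ is mixed. With genericity, this gives
$$dH(L)-n^{-1/3}\le H(L^+)\le H(L)+h_2(\beta)+\beta d\log2 .$$
Hence $h_2(\beta)+\beta d\log2\ge h_2(1/5)-o(1)$. So $\beta$ is bounded below by a positive constant depending only on $d$. ∎

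## Appendix D. Proof of Theorem 3

Put
$$\kappa=1-\cos(2\pi/q),\qquad A=\max(16,\,8/\kappa),\qquad\alpha=\frac{A\log d}{d},\qquad h_*=h_2(2\alpha)+2\alpha\log q .$$
We take $d$ large in terms of $q$, so that $\alpha\le1/4$ and $h_*=O_q(\eta)$.

For a distribution $p$ on $[q]$, let $u(p)=1-\max_ap(a)$. Fano's inequality gives $H(p)\le h_2(u(p))+u(p)\log q$. By concavity, for a random $p$ and $s\le1/2$,
$$\mathbb EH(p)\ge h_2(s)+s\log q\quad\Longrightarrow\quad\mathbb Eu(p)\ge s.\tag{10}$$

Call $g$ *mixing* if, for independent $\xi_i\sim p_i$,
$$\sum_{i=0}^du(p_i)\ge\frac{\alpha d}{4}\quad\Longrightarrow\quad\max_s\mathbb P(g(\xi)=s)\le\frac1q+\frac1d.\tag{11}$$

**Lights Out is mixing.** For prime $q$, every nontrivial Fourier coefficient of $p$ satisfies
$$|\hat p|^2\le1-\kappa\Big(1-\sum_ap(a)^2\Big)\le1-\kappa u(p).$$
Fourier inversion bounds the probability in (11) by $1/q+e^{-\kappa\alpha d/8}\le1/q+1/d$.

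**Most rules are mixing.** A product distribution satisfying the hypothesis of (11) has all atoms at most $e^{-\alpha d/4}\le d^{-4}$. Fix such a distribution and a value $s$, and choose $g$ uniformly. By Hoeffding's inequality, the mass of $g^{-1}(s)$ exceeds $1/q+1/(2d)$ with probability at most $e^{-d^2/2}$.

Discretizing the marginals shows that the set of these distributions contains a $1/(2d)$-net in total variation of size $e^{O_q(d\log d)}$. By a union bound, $g$ fails to be mixing with probability at most $e^{-d}$.

**The local bound in (a).** Let $g$ be mixing. If $\lambda\le h_*$, we are done. Otherwise apply Theorem 4 with $h=h_*$, and write $u_v=u(p_v)$. By (10), $\mathbb E_vu_v\ge\alpha$ for large $n$. Call $v$ *bad* if $\sum_{i=1}^du_{\sigma_iv}<\alpha d/4$.

We claim that fewer than $k=\lfloor\alpha n\rfloor$ components are bad. Suppose instead that $Q$ is a set of $k$ bad components. Let $a(y)$ count the pairs $(v,i)$ with $v\in Q$, $i\ge1$ and $\sigma_iv=y$. Let $S$ consist of the $k$ components with the smallest $a(y)$. Since $0\le u_y\le1$ and $\sum_yu_y\ge k$,
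$$\sum_{y\in S}a(y)\le\sum_yu_ya(y)\le k\alpha d/4 .$$
So the fractions $s_i=|\{v\in Q:\sigma_iv\in S\}|/k$, for $i=1,\dots,d$, have average at most $\alpha/4$.

For $L=(\mathbf 1_Q,\mathbf 1_S)$, subadditivity gives $F(L)\le H(L)-\sum_{i\ge1}I(L;L\circ\sigma_i)$, where $I$ is mutual information. Genericity then yields
$$\sum_{i=1}^dI(\mathbf 1_Q;\mathbf 1_S\circ\sigma_i)\le2h_2(\alpha)+o(1)\le2\alpha\log d+o(1).$$
The $i$-th term is at least $\frac kn\mathrm{KL}(s_i\,\|\,\frac kn)$, with KL the Bernoulli relative entropy. Use convexity and the bound $\mathrm{KL}(s\|t)\ge(t-s)^2/(2t)$ for $s\le t$. The sum is then at least $\frac9{32}A\alpha\log d-o(1)$. This contradicts $A\ge16$ and proves the claim.

If $v$ is not bad, (11) gives $\log(q\gamma_v)\le q/d$. Now (1) gives
$$\lambda\le h_*+\alpha\log q+q/d+o(1)=O_q(\eta).$$

**The centralized bound in (a).** Let $\mathcal C=\{(x,x'):Tx=Tx'\}$. By Cauchy–Schwarz, $P_f=|\operatorname{im}T|/q^n\ge q^n/|\mathcal C|$. By (4), it suffices to show that $F(x,x')\le\log q+O_q(\eta)$ on $\mathcal C$.

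Fix $(x,x')\in\mathcal C$. Let $(\xi_i,\xi_i')$, for $i=0,\dots,d$, be independent with the law of the labeling $(x,x')$. Inequality (2) gives
$$F(x,x')\le H(x,x')+\log\mathbb P\big(g(\xi)=g(\xi')\big).$$
If $H(x'\mid x)\le h_*$, this is at most $\log q+h_*$.

Otherwise let $p_i$ be the conditional law of $\xi'_i$ given $\xi_i$. The variables $u(p_i)\in[0,1]$ are independent, and by (10) each has mean at least $2\alpha$. By Chernoff's bound, their sum is below $\alpha d$ with probability at most $e^{-\alpha d/4}\le1/d$. Conditioning on $\xi$ and applying (11) gives $\mathbb P(g(\xi)=g(\xi'))\le1/q+2/d$. Thus $F(x,x')\le\log q+2q/d$.

**Proof of (b).** Call $v$ *regular* if the $d(d+1)$ components $\sigma_j\sigma_i^{-1}v$, for $0\le i,j\le d$ with $i\ne j$, differ from each other and from $v$. Any coincidence is a fixed point of a nontrivial reduced word of length at most four, which has probability $O(1/n)$. So with probability tending to one, all but $o(n)$ components are regular. Fix such a wiring.

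Let $X$ have independent coordinates in $\{0,1\}$, each equal to 1 with probability $s=\log d/(8d)$, and put $b=TX$. In this part, entropies refer to the randomness of $X$. Let $\zeta$ be a primitive $q$-th root of unity and put $z=1-s+s\zeta$. For large $d$ we have $|z|^d\ge(1-2s)^d\ge d^{-1/3}$.

For regular $v$, the $d+1$ variables $\zeta^{b(\sigma_i^{-1}v)}$ are independent given $X_v$, with mean $\zeta^{X_v}z^d$. Let $f_v(b)\in\{0,1\}$ select whichever of the two possible means is nearer to their average. This policy has radius one. By Hoeffding's inequality, it errs at a regular component with probability at most $\epsilon=4\exp(-c_qd^{1/3})$, for some $c_q>0$.

For large $n$, the error vector $\Delta=X-f(TX)$ has at most $2\epsilon n$ nonzero entries in expectation. Subadditivity and Fano's inequality give
$$H(X\mid\Delta)\ge n\big(h_2(s)-h_2(2\epsilon)-2\epsilon\log q\big)\ge\eta n/10 .$$
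Some value $y$ of $\Delta$ is therefore shared by at least $e^{\eta n/10}$ vectors $x$. Each satisfies $x=f(Tx)+y$, so their images under $T$ are distinct. The radius-one policy $f+y$ succeeds on all these images. ∎
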